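## POWERS OF NONNEGATIVE MATRICES AND THE INTERIOR OF THE COMPLETELY POSITIVE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a nonsingular primitive matrix of order $n\ge 2$. It is shown that $W^k(W^k)^T$ lies in the interior of the completely positive cone once $k\ge\lceil((n-1)^2+1)/2\rceil$. This is half of Wielandt's bound, and it is sharp for every $n$. For symmetric $W$, the interior is reached at most one step after $W^k(W^k)^T$ becomes entrywise positive. For general $W$, the largest ratio of these two times is of order $\log\log n$.

**Key words.** Completely positive matrices, Copositive matrices, Primitive matrices, Scrambling index.

**AMS subject classifications.** 15B48, 15A23, 05C50.

**1. Introduction.** The completely positive cone $\mathcal{CP}$ consists of the products $BB^T$ with $B$ entrywise nonnegative. Dür and Still [10] described its interior. They showed that $BB^T$ is an interior point if $B$ is positive and nonsingular, and that every interior point is positive and nonsingular. They also gave a $5\times5$ boundary point with the last two properties. So positivity of the factor and positivity of the product enclose the interior from two sides, and there is room between them.

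For powers of a matrix, both kinds of positivity are well studied. A nonnegative matrix $W$ is *primitive* if $W^k>0$ for some $k\geq1$, and the least such $k$ is the *exponent* $\gamma(W)$. Wielandt's theorem [16] says that $\gamma(W)\le w_n:=(n-1)^2+1$ in order $n$. The least $k\ge1$ with $W^k(W^k)^T>0$ is the *scrambling index* $s(W)$, for which Akelbek and Kirkland [1] obtained the sharp bound $\lceil w_n/2\rceil$. For nonsingular primitive $W$ we introduce

$$M_k:=W^k(W^k)^T,\qquad \kappa(W):=\min\{k\ge1: M_k\in\operatorname{int}(\mathcal{CP})\}.$$

The map $A\mapsto WAW^T$ is invertible and sends $\mathcal{CP}$ into itself, so $M_k$ is interior for all $k\ge\kappa(W)$. The results of [10] give

$$s(W)\le\kappa(W)\le\gamma(W).\tag{1.1}$$

Which end of (1.1) is closer to the truth? This question seems not to have been asked. Dickinson [8] improved the criterion of [10] by showing that a single positive column in a factor of full row rank suffices. This gains little in the worst case, since for Wielandt's extremal matrix no column of $W^k$ is positive before $k=n^2-3n+3$; see [4].

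We give three answers.

- The maximum of $\kappa(W)$ in order $n\ge2$ is exactly $\lceil w_n/2\rceil$ (Theorem 3.3). Thus, for nonsingular matrices, the conclusion of the Akelbek–Kirkland theorem improves from "positive" to "interior" at no cost.
- For symmetric $W$ we have $\kappa(W)\le s(W)+1$. More generally, if $A\in\mathcal{CP}$ is nonsingular and $A^d>0$, then $A^{d+1}$ is interior (Corollary 4.3).
- In general, the largest value of $\kappa(W)/s(W)$ in order $n$ lies between $(1-o(1))\log_2\log_2n$ and $(2+o(1))\log_2\log_2n$ (Theorem 5.3).

The order of the matrices in the following cones will be clear from the context:

$$\mathcal{CP}=\{BB^T:B\ge0\},\qquad \mathcal{COP}=\{X=X^T:x^TXx\ge0\text{ for all }x\ge0\}.$$

Members of $\mathcal{COP}$ are called *copositive*. Inequalities are entrywise, $e_i$ is a unit vector, and $\operatorname{supp}u$ is the set of indices of the nonzero entries of $u$. The digraph of $W$ has an arc $i\to j$ whenever $W_{ij}>0$. A nonnegative matrix $R$, square or not, is *scrambling* if $RR^T>0$. A *zero* of $X\in\mathcal{COP}$ is a vector $u\ge0$ with $u^TXu=0$.

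The two cones are dual under $\langle X,A\rangle=\operatorname{trace}(XA)$. Hence $A\in\mathcal{CP}$ is interior if and only if $\langle X,A\rangle>0$ for all nonzero $X\in\mathcal{COP}$; see [10, (1.1)]. For $B\ge0$ this reads:

$$BB^T\in\operatorname{int}(\mathcal{CP})\iff\text{no nonzero }X\in\mathcal{COP}\text{ has all columns of }B\text{ as zeros.}\tag{1.2}$$

**2. Zeros of Copositive Matrices.** The first lemma is classical, cf. [3, 7].

LEMMA 2.1. *Let $u$ be a zero of $X\in\mathcal{COP}$. Then $Xu\ge0$, and the principal submatrix of $X$ on $\operatorname{supp}u$ is positive semidefinite. If $v$ is a zero with $\operatorname{supp}v\subseteq\operatorname{supp}u$, for instance $v=u$, then $Xv$ vanishes on $\operatorname{supp}u$.*

*Proof.* The first two claims are the first and second order conditions for $u$ to minimize $x^TXx$ over $x\ge0$. The third holds because a vector on which a positive semidefinite form vanishes lies in its kernel. $\square$

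In particular, a positive zero makes $X$ positive semidefinite, and then all zeros lie in its kernel. With (1.2), this yields Dickinson's criterion in the form we need:

$$\text{if }W^k\text{ has a positive column, then }\kappa(W)\le k.\tag{2.1}$$

We will also use that a copositive matrix with zero diagonal is nonnegative. Therefore,

$$X\in\mathcal{COP},\quad X_{ii}=0\text{ for all }i,\quad A>0,\quad\langle X,A\rangle=0\quad\Longrightarrow\quad X=0.\tag{2.2}$$

The next lemma produces zeros on the diagonal.

LEMMA 2.2. *Let $X\in\mathcal{COP}$ be indexed by a finite interval of integers, and let $u^1,\dots,u^r$ be zeros of $X$ whose supports are intervals. If $e_x$ lies in their span, then $X_{xx}=0$.*

*Proof.* Form a graph on the union of the supports by joining two indices if they lie in a common support. In any induced subgraph, the least vertex and its neighbours form a clique, so the graph is chordal. Every clique lies in a single support, namely one containing its least and greatest elements. By Lemma 2.1, $X$ is positive semidefinite on every clique.

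By [11], a partial symmetric matrix with a chordal graph that is positive semidefinite on all cliques has a positive semidefinite completion. So some positive semidefinite $Y$ agrees with $X$ on the vertices and edges of our graph. Then $(u^j)^TYu^j=0$, whence $Yu^j=0$ for all $j$. Consequently $Ye_x=0$, and $X_{xx}=Y_{xx}=0$. $\square$

**3. A Bound of Wielandt Type.** We rely on three results about digraphs of order $n\ge2$. The *Wielandt digraph* is the cycle $1\to2\to\dots\to n\to1$ together with the arc $n-1\to1$.

(F1) Every primitive $W$ has $s(W)\le\lceil w_n/2\rceil$, with equality if its digraph is the Wielandt digraph [1].

(F2) If $W$ is primitive and $\gamma(W)\ge\lfloor w_n/2\rfloor+2$, then its digraph has cycles of exactly two different lengths [15]; see also [5, Section 3.5].

(F3) A digraph in which all outdegrees are at least $2$ has a cycle of length at most $\lceil n/2\rceil$ [6].

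The matrices whose powers need longest to acquire a positive column will turn out to have the form below. We treat them by unrolling the cyclic index set onto $\mathbb Z$. Hildebrand [13] used such an unrolling to study copositive matrices whose zeros are supported on $n-2$ cyclically consecutive indices.

LEMMA 3.1. *Let $W$ be nonsingular and primitive, indexed by $\mathbb Z_n$ with $n\ge2$. Suppose that for some integer $q$,*

$$We_y=a_ye_{y-q}+b_ye_{y-q+1},\qquad a_y>0,\quad b_y\ge0\qquad(y\in\mathbb Z_n).\tag{3.1}$$

*If all $b_y$ are positive, then $\kappa(W)\le n-1$. Otherwise, $\kappa(W)=s(W)$.*

*Proof.* If all $b_y$ are positive, then $W^ke_y$ is positive at $y-kq,\dots,y-kq+k$. So $W^{n-1}>0$, and (1.1) applies.

Now let some $b_y$ vanish, and extend $a_y,b_y$ periodically to $\mathbb Z$. On the space of finitely supported real sequences on $\mathbb Z$, formula (3.1) defines an operator $\hat W$. Let $\pi$ be the linear map from this space to $\mathbb R^n$ with $\pi e_x=e_{x\bmod n}$. Then $\pi\hat W=W\pi$.

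The operator $\hat W$ is surjective. Indeed,

$$e_{y-q}=a_y^{-1}\big(\hat We_y-b_ye_{y+1-q}\big),$$

so $e_{y-q}$ lies in the range by downward induction from the first $y'\ge y$ with $b_{y'}=0$. Moreover, if $u\ge0$ has as its support an interval $[\alpha,\beta]$, then $\hat Wu$ has support $[\alpha-q,\beta-q]$ or $[\alpha-q,\beta-q+1]$.

Put $k=s(W)$ and $u^y=\hat W^ke_y$. The vectors $u^y$ are nonnegative, their supports are intervals, and each $e_x$ is a linear combination of finitely many of them.

Let $X\in\mathcal{COP}$ satisfy $\langle X,M_k\rangle=0$, and put $\hat X_{xy}=X_{x\bmod n,\,y\bmod n}$. Then $u^T\hat Xu=(\pi u)^TX(\pi u)$. Hence all finite principal submatrices of $\hat X$ are copositive. Each $u^y$ is a zero, because $\pi u^y$ is a column of $W^k$. Lemma 2.2, applied on a sufficiently long interval, gives $\hat X_{xx}=0$ for every $x$. Since $M_k>0$, (2.2) yields $X=0$. Thus $M_k$ is interior. $\square$

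EXAMPLE 3.2. Let $W$ have the Wielandt digraph. Exactly one term in the expansion of $\det W$ is nonzero, so $W$ is nonsingular. It has the form (3.1) with $q=1$ and a single positive $b_y$. By (F1) and Lemma 3.1, $\kappa(W)=\lceil w_n/2\rceil$.

No matrix does worse.

THEOREM 3.3. *Every nonsingular primitive matrix $W$ of order $n\ge2$ satisfies*

$$\kappa(W)\le\left\lceil\frac{(n-1)^2+1}{2}\right\rceil,$$

*and the bound is attained for every $n$.*

*Proof.* Sharpness is Example 3.2. Write $h=\lceil w_n/2\rceil$, and let $C$ be a shortest cycle in the digraph of $W$, of length $g$.

[$g\le n/2$]: We use the girth argument of Dulmage and Mendelsohn [9]. The digraph is strongly connected, so some vertex $v$ of $C$ has an in-neighbour outside $C$. Let $T_t$ be the support of $W^{1+gt}e_v$. Then $|T_0|\ge2$. Also $T_t\subseteq T_{t+1}$, since a walk ending at $v$ can be continued around $C$.

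The set $T_{t+1}$ is determined by $T_t$. So if $T_t=T_{t+1}$, the sequence is constant from then on, and $T_t$ contains all vertices by primitivity. It follows that $|T_{n-2}|=n$. By (2.1),

$$\kappa(W)\le1+g(n-2)\le w_n/2\le h.$$

[$g>n/2$, at least three cycle lengths]: By (F2), $\gamma(W)\le\lfloor w_n/2\rfloor+1$. For odd $n$ this number equals $h$, and we are done. For even $n$ we have $W^{h+1}>0$. Applying (F3) to the reversed digraph, we find a vertex $v$ with only one in-neighbour $p$. Then $W^{h+1}e_v=W_{pv}W^he_p$. So $W^h$ has a positive column, and (2.1) applies.

[$g>n/2$, at most two cycle lengths]: Since $\det W\ne0$, the vertices are covered by disjoint cycles. Each has length greater than $n/2$, so there is just one. Label the vertices by $\mathbb Z_n$ so that this cycle consists of the arcs $i\to i+1$. By primitivity, the cycle lengths are $g$ and $n$, with $g<n$ and $\gcd(g,n)=1$. Put $d=n-g$.

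Any further arc $i\to i+t$, $2\le t\le n$, lies on a cycle of length $n-t+1<n$, which forces $t=d+1$. As $d$ is invertible modulo $n$, we may give the vertex $i$ the new label $x$ defined by $i\equiv-dx$. Choose $q$ with $-dq\equiv1\pmod n$. The arcs $i\to i+1$ become $x\to x+q$, and the remaining arcs have the form $x\to x+q-1$. Thus $W$ has the form (3.1). Lemma 3.1 and (F1) give $\kappa(W)\le\max\{n-1,s(W)\}\le h$. $\square$

**4. Powers of Completely Positive Matrices.** The first inequality in (1.1) can be strict, even for symmetric $W$.

EXAMPLE 4.1. Write $\operatorname{circ}$ for the circulant with a given first row, and take

$$A=\operatorname{circ}(2,1,0,0,1)=BB^T,\qquad B=\operatorname{circ}(1,1,0,0,0).$$

Then $A$ is nonsingular and $A^2=\operatorname{circ}(6,4,1,1,4)>0$. The Horn matrix $H=\operatorname{circ}(1,-1,1,1,-1)$ is copositive, and $\langle H,A\rangle=\langle H,A^2\rangle=0$. So $A^2$ is a boundary point, and $s(A)=1<\kappa(A)$. The boundary point exhibited in [10, Example 2.2] is $A+A^2$.

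The next theorem shows that such a delay lasts for one step only. For $k=1$ it is the sufficient condition of [10].

THEOREM 4.2. *Let $B\ge0$ have full row rank, let $A=BB^T$, and let $k\ge1$. If $A^{k-1}B>0$, then $A^k\in\operatorname{int}(\mathcal{CP})$.*

*Proof.* Put $B_{2t}=A^t$ and $B_{2t+1}=A^tB$ for $t\geq 0$, so that

$$B_jB_j^T=A^j,\qquad B_jB_{j-2}^T=A^{j-1}.$$

Consider the bipartite graph on the rows and columns of $B$, whose edges are the positive entries. Then $(B_j)_{iv}>0$ exactly when there is a walk of length $j$ from the row $i$ to the vertex $v$. Since $B$ has no zero row, $B_j$ is positive wherever $B_{j-2}$ is. Let $X\in\mathcal{COP}$ satisfy $\langle X,A^k\rangle=0$.

[The columns of $B$ are zeros of $X$]: Suppose $\langle X,A^j\rangle=0$ with $j\ge2$. The columns of $B_j$ are then zeros, so by Lemma 2.1, $XB_j$ vanishes wherever $B_j$ is positive. Hence

$$\langle X,A^{j-1}\rangle=\sum_{i,v}(XB_j)_{iv}(B_{j-2})_{iv}=0.$$

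Descending from $j=k$, we arrive at $\langle X,BB^T\rangle=0$.

[$XB=0$]: Fix a row $i$ and a column $c$ of $B$. Since $B_{2k-1}>0$, there is a walk of length $2k-1$ from $i$ to $c$. Let $v$ be its vertex after $k$ steps. Then $v$ can be reached in $k$ steps from $i$, and also from every row adjacent to $c$. So the zero $B_ke_v$ has a support containing both $i$ and the support of the zero $Be_c$. Lemma 2.1 gives $(XBe_c)_i=0$.

Thus $XB=0$, and $X=0$ because $B$ has full row rank. $\square$

COROLLARY 4.3. *If $A\in\mathcal{CP}$ is nonsingular and $A^d>0$ for some $d\ge1$, then $A^{d+1}\in\operatorname{int}(\mathcal{CP})$. In particular, every symmetric nonsingular primitive $W$ satisfies*

$$s(W)\le\kappa(W)\le s(W)+1.$$

*Proof.* Write $A=BB^T$, where $B\ge0$ has no zero column. Then $A^dB>0$, and Theorem 4.2 applies. For the second claim take $A=W^2$. $\square$

By Example 4.1, the additional step can be needed for $d=1$ and for $d=2$. We do not know whether it is ever needed for $d\ge3$.

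Nested supports also settle the corresponding question for the entrywise product $\circ$.

PROPOSITION 4.4. *If $A\in\mathcal{CP}$ is positive and nonsingular, then $A\circ A\in\operatorname{int}(\mathcal{CP})$.*

*Proof.* Let $A=BB^T$ with $B\ge0$. Then $A\circ A=\sum(b\circ c)(b\circ c)^T$, where $b$ and $c$ run through the columns of $B$. Suppose all $b\circ c$ are zeros of $X\in\mathcal{COP}$. We have $\operatorname{supp}(b\circ c)\subseteq\operatorname{supp}(b\circ b)=\operatorname{supp}b$, so Lemma 2.1 gives $\sum_lX_{il}b_lc_l=0$ for $i\in\operatorname{supp}b$. The columns $c$ span the space, so $X_{il}=0$ whenever $i,l\in\operatorname{supp}b$. Since $A>0$, every pair $i,l$ lies in such a support. Hence $X=0$. $\square$

**5. Comparison with the Scrambling Index.** Without symmetry, the delay can be arbitrarily long. Haight's difference covers with small sumsets [12] already give scrambling matrices whose $k$th power has no positive column; see also [2]. We need more, namely a copositive matrix vanishing on all columns of the $k$th power.

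We start from copositive matrices whose zeros have large supports. Matrices of this kind are due to Hildebrand [13]. We include a short construction, because we need the zeros to form a basis.

LEMMA 5.1. *Let $m\ge5$ be odd. There is a nonzero $X\in\mathcal{COP}$, indexed by $\mathbb Z_m$, with linearly independent zeros $u^j$, $j\in\mathbb Z_m$, such that $u^j$ is positive outside $\{j,j+1\}$.*

*Proof.* Let $L$ be spanned by the three vectors with $i$th entries $1$, $\cos(2\pi i/m)$ and $\sin(2\pi i/m)$. Let $P$ be the orthogonal projection onto $L^\perp$, let $\Delta$ be the standard simplex, and let $E$ be the all-ones matrix. For $0<\varepsilon<1$, let $u$ minimize $x^T(P-\varepsilon I)x$ on $\Delta$, with value $\mu$. Then

$$X=P-\varepsilon I-\mu E$$

is a copositive circulant, and $u$ is a zero of $X$.

For every $y$ in the polygon $L\cap\Delta$ we have $u^TPu-\varepsilon\|u\|^2\le-\varepsilon\|y\|^2$. Hence $u^TPu\le\varepsilon$ and $\|u\|\ge\|y\|$. So any limit point $v$ of $u$ as $\varepsilon\to0$ maximizes the Euclidean norm on $L\cap\Delta$. It is therefore a vertex, and it has at least two vanishing entries.

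A nonzero trigonometric polynomial of degree at most one has at most two roots on the circle. If it has two distinct roots, it is negative on one of the open arcs between them. So $v$ vanishes at exactly two indices, and these are adjacent. After a cyclic shift, we can thus fix $\varepsilon$ such that $u$ is nonconstant and positive outside $\{0,1\}$.

By Lemma 2.1, $z=Xu$ is nonnegative and supported in $\{0,1\}$. On the orthogonal complement of the constant vectors, $X$ has only the eigenvalues $-\varepsilon$ and $1-\varepsilon$, so $z\ne0$. As $m$ is odd, $z_0+z_1\zeta\ne0$ for every $m$th root of unity $\zeta$. Hence the cyclic shifts of $z$ are linearly independent. They are the images under $X$ of the cyclic shifts $u^j$ of $u$, which are therefore linearly independent too. $\square$

Next we obtain these zeros as the columns of a long product of scrambling matrices.

LEMMA 5.2. *Let $k\ge1$, $m=2^{k+1}+1$ and $N=2^m$. There are nonsingular scrambling $N\times N$ matrices $W_1,\dots,W_k$, each with a positive last row, such that $C=W_1\cdots W_k$ satisfies $C^2>0$ and $CC^T\notin\operatorname{int}(\mathcal{CP})$.*

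*Proof.* Take $X$ and $u^j$ from Lemma 5.1. For $0\le t<k$, let $\mathcal I_t$ be the family of nonempty subsets of $\mathbb Z_m$ with at most $2^t$ elements. Let $V_t$ be the matrix whose columns are the indicator vectors of these sets, so that $V_0=I$. We first construct rectangular factors $R_t$ and then make them square.

[The factors $R_1,\dots,R_{k-1}$]: For $1\le t<k$, index the rows of $R_t$ by $\mathcal I_{t-1}$ and the columns by $\mathcal I_t$. Put $(R_t)_{ST}=1/c_T$ if $S\subseteq T$, and $0$ otherwise. Here $c_T$ is the number of $S\in\mathcal I_{t-1}$ with $i\in S\subseteq T$, which does not depend on $i\in T$. Then $V_{t-1}R_t=V_t$.

The rows $S$ and $S'$ are both positive in column $S\cup S'$, so $R_t$ is scrambling. The columns in $\mathcal I_{t-1}$ form a matrix that is triangular with respect to inclusion and has a positive diagonal. So $R_t$ has full row rank.

[The factor $R_k$]: Its rows are indexed by $\mathcal I=\mathcal I_{k-1}$. For $S\in\mathcal I$ and small $\delta>0$, put

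$$z^S=e_S-\sum_{i\in S}e_{\{i\}},\qquad y^j=\sum_iu^j_i\,e_{\{i\}}+\delta\sum_{S\in\mathcal I,\ S\subseteq\operatorname{supp}u^j}z^S.$$

Then $V_{k-1}z^S=0$ and $V_{k-1}y^j=u^j$. The vector $y^j$ is positive at the sets $S\subseteq\operatorname{supp}u^j$ and vanishes elsewhere.

A set with at most $2^k$ elements meets at most $m-1$ of the $m$ pairs $\{j,j+1\}$, so it lies in some $\operatorname{supp}u^j$. Therefore any two members of $\mathcal I$ lie in the support of a common $y^j$. For each $S\in\mathcal I$ with $|S|\ge2$, choose $j$ with $S\subseteq\operatorname{supp}u^j$ and form the vector $y^j+\delta z^S$, which is nonnegative for small $\delta$. Together with the $y^j$, these are $|\mathcal I|<N$ vectors. They span $\mathbb R^{\mathcal I}$, since their span contains all $z^S$ and the $u^j$ form a basis.

Let $R_k$ have these vectors as columns, with repetitions to make $N$ columns, and with the $m$ vectors $y^j$ last. Then $R_k$ is scrambling and has full row rank. Every column of $R_1\cdots R_k=V_{k-1}R_k$ is one of the $u^j$.

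[Square factors]: Append zero columns to $R_t$ until it has $N$ columns. It has fewer than $N$ rows, and positive vectors span $\mathbb R^N$, so we can append positive rows to obtain a nonsingular matrix $W_t$. This matrix is scrambling, and its last row is positive.

The first $m$ rows of $C$ form $R_1\cdots R_k$. So all columns of $C$ are zeros of $X\oplus0$, and $CC^T$ is not interior. The remaining rows of $C$ are positive, because this holds for $W_1$ and no factor has a zero column. Each of the first $m$ rows has a positive entry among the last $m$ columns, and the indices of these columns exceed $m$. Hence $C^2>0$. $\square$

We can now determine the order of magnitude of the largest ratio $\kappa/s$.

THEOREM 5.3.

(i) *Every nonsingular primitive $W$ of order $n\ge2$ satisfies*
$$\kappa(W)\le2\big(\lfloor\log_2\log_2n\rfloor+1\big)\,s(W).$$

(ii) *If $k\ge1$ and $\log_2n\ge k(2^{k+1}+1)$, then there is a nonsingular primitive $W$ of order $n$ with $s(W)=1$ and $\kappa(W)>k$.*

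*Consequently, the maximum of $\kappa(W)/s(W)$ in order $n$ lies between $(1-o(1))\log_2\log_2n$ and $(2+o(1))\log_2\log_2n$.*

*Proof.* [(i)]: This is a covering argument of a standard kind. The matrix $S=W^{s(W)}$ is scrambling. For every $j$, any $2^j$ rows of $S^j$, repetitions allowed, are positive in a common column. Indeed, by induction each half of them has a common column in $S^{j-1}$, and the two rows of $S$ with the indices of these columns have a common column.

Take $j=\lfloor\log_2\log_2n\rfloor+1$ and $t=2^j$, so that $n<2^t$. Let $R$ be a nonempty set of rows. Each of the $|R|^t$ tuples in $R^t$ lies in the support of one of the $n$ columns of $S^j$. So some column is positive in at least $|R|\,n^{-1/t}>|R|/2$ rows of $R$.

Applying this repeatedly to the rows not yet covered, we find at most $t$ columns of $S^j$ whose supports cover all rows. The rows of $S^j$ with the same indices have a common positive column. That column of $S^{2j}$ is positive, and (2.1) applies.

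[(ii) for $n=N^k$]: With the matrices of Lemma 5.2, define $W$ on $(\mathbb R^N)^{\otimes k}$ by

$$W(x_1\otimes\dots\otimes x_k)=W_1x_2\otimes\dots\otimes W_{k-1}x_k\otimes W_kx_1.$$

This is $W_1\otimes\dots\otimes W_k$ with its columns permuted. So $W$ is nonsingular and scrambling, and its last diagonal entry is positive. Moreover,

$$W^k=C_1\otimes\dots\otimes C_k,\qquad C_t=W_t\cdots W_kW_1\cdots W_{t-1},\qquad C_1=C.$$

From $C^2>0$ we get $C_t^3=W_t\cdots W_k\,C^2\,W_1\cdots W_{t-1}>0$, so $W$ is primitive. If $Y\ne0$ is copositive with $\langle Y,CC^T\rangle=0$, then $Y\otimes I\otimes\dots\otimes I$ is copositive and orthogonal to $M_k$. Hence $\kappa(W)>k$.

[(ii) for larger $n$]: We raise the order by one by splitting a vertex. Let $W$ have order $n$ and the required properties, with $W_{nn}>0$. Put

$$R=[\,I\,|\,e_n\,],\qquad D=\operatorname{diag}(1,\dots,1,\tfrac12),\qquad z=e_n-e_{n+1},$$

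so that $RR^TD=I$ and $z$ spans the kernel of $R$. For $0<\delta<W_{nn}/2$, let

$$W'=R^TDWR+\delta zz^T.$$

Then $W'$ is nonnegative, and its pattern arises from that of $W$ by duplicating the last row and the last column. So $W'$ is primitive and scrambling, with a positive last diagonal entry. It is nonsingular, because $RW'=WR$ and $W'z=2\delta z$. Finally, $R(W')^k=W^kR$. So if the columns of $W^k$ are zeros of a copositive $Y\ne0$, then the columns of $(W')^k$ are zeros of the copositive matrix $R^TYR\ne0$. Thus $\kappa(W')>k$.

The last assertion follows from (i), and from (ii) with the largest admissible $k$. $\square$

The leading constant in Theorem 5.3 remains open.

#### REFERENCES

[1] M. Akelbek and S. Kirkland. Coefficients of Ergodicity and the Scrambling Index, *Linear Algebra and its Applications*, 430:1111–1130, 2009.

[2] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu. Large Supports are Required for Well-Supported Nash Equilibria, arXiv:1504.03602, 2015.

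[3] L.D. Baumert. Extreme Copositive Quadratic Forms, *Pacific Journal of Mathematics*, 19:197–204, 1966.

[4] R.A. Brualdi and B. Liu. Generalized Exponents of Primitive Directed Graphs, *Journal of Graph Theory*, 14:483–499, 1990.

[5] R.A. Brualdi and H.J. Ryser. *Combinatorial Matrix Theory*. Cambridge University Press, 1991.

[6] L. Caccetta and R. Häggkvist. On Minimal Digraphs with Given Girth, *Congressus Numerantium*, 21:181–187, 1978.

[7] P.H. Diananda. On Non-negative Forms in Real Variables Some or All of Which Are Non-negative, *Proceedings of the Cambridge Philosophical Society*, 58:17–25, 1962.

[8] P.J.C. Dickinson. An Improved Characterisation of the Interior of the Completely Positive Cone, *Electronic Journal of Linear Algebra*, 20:723–729, 2010.

[9] A.L. Dulmage and N.S. Mendelsohn. Gaps in the Exponent Set of Primitive Matrices, *Illinois Journal of Mathematics*, 8:642–656, 1964.

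[10] M. Dür and G. Still. Interior Points of the Completely Positive Cone, *Electronic Journal of Linear Algebra*, 17:48–53, 2008.

[11] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz. Positive Definite Completions of Partial Hermitian Matrices, *Linear Algebra and its Applications*, 58:109–124, 1984.

[12] J.A. Haight. Difference Covers Which Have Small $k$-Sums for Any $k$, *Mathematika*, 20:109–118, 1973.

[13] R. Hildebrand. Copositive Matrices with Circulant Zero Support Set, *Linear Algebra and its Applications*, 514:1–46, 2017.

[14] M. Hall Jr. and M. Newman. Copositive and Completely Positive Quadratic Forms, *Proceedings of the Cambridge Philosophical Society*, 59:329–339, 1963. (Source of the Horn matrix in Example 4.1.)

[15] M. Lewin and Y. Vitek. A System of Gaps in the Exponent Set of Primitive Matrices, *Illinois Journal of Mathematics*, 25:87–98, 1981.

[16] H. Wielandt. Unzerlegbare, nicht negative Matrizen, *Mathematische Zeitschrift*, 52:642–648, 1950.
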